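\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\Pri}{\mathcal P}
\newcommand{\Reg}{\mathcal R_T}
\newcommand{\GW}{G_{\mathcal W}}
\newcommand{\Ds}{D_\Theta^\star}

\begin{document}
\title{A Direct Proof of the Fairness Regret Bound\\
for Equitable Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raptis, Aslan and Iosifidis bound the fairness regret of OWO-FMTL, an algorithm that trains one model for several users over many rounds. Their proof combines conjugate duality, three regret bounds and an imported perturbation estimate. We give a short proof that imports nothing. Each round is handled by a one-variable inequality and a single telescoping sum. When the initialization domain contains the fairest models, the outer loop needs no regret analysis, and the logarithm of the number of rounds disappears. The theorem as printed is false: it omits a residual that appears in its own proof, and its dual step has an incorrect index and exponent. We prove it with these three corrections, and show by counterexamples that each one is needed.
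\end{abstract}

\begin{IEEEkeywords}
Multi-Task Learning, Fairness, Online Convex Optimization.
\end{IEEEkeywords}

\section{Introduction}

\textbf{Motivation}. An edge server that trains a common model for several users must decide, slot after slot, how much weight each of them receives. The Online-Within-Online Fair Multi-Task Learning (OWO-FMTL) algorithm of \cite{rai} learns these weights together with the model during each round, and learns across rounds where the model should start. Its guarantee \cite[Th.~1]{rai} compares the $\alpha$-fairness of the users' average utilities with that of the best fixed model of each round.

The proof in \cite{rai} passes to a saddle-point problem. It relies on the formula for the conjugate of the fairness function, the strong convexity of that conjugate, and a biconjugate identity on a box. It then invokes primal, dual and outer regret bounds, and returns to the original objective through Jensen's inequality. A residual term remains, for which it refers to \cite{sin}.

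\emph{The goal of this paper is to obtain the guarantee directly from the update rules, with the residual accounted for.}

\textbf{Related Work}. Conjugate duality is the usual tool for concave functions of time averages. It was applied to stochastic inputs in \cite{ad15}, to non-stationary ones in \cite{jhca}, and to $\alpha$-fairness in \cite{sin,aslan}. The inner loop of OWO-FMTL comes from Si Salem et al.\ \cite{sin}, who also show that vanishing regret is impossible against an unrestricted adversary. The outer loop comes from Khodak et al.\ \cite{kbt}. They initialize at the mean of past optima, and remark that even the previous optimum loses only a constant factor. Our treatment of that loop builds on this remark. A conjugate-free analysis is known for the Frank--Wolfe rule \cite{ad14}, whose weights differ from those used here.

Our tools are classical. The projection inequality is from \cite{zink}, the telescoping for steps of order $1/i$ is from \cite{hak}, and potential-based proofs of both are presented in \cite{bg}. Our scalar inequality is a form of the standard bound for smooth convex functions \cite[Th.~2.1.5]{nest}, which is the primal counterpart of strong convexity of the conjugate. Controlling the residual by prefix sums is an idea of Jenatton et al.\ \cite{jhca}. We prove each of these facts in the form in which we use it.

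\textbf{Contributions}. We read the users' weights as the slope of a tangent plane to the fairness function. The regret of a round is then bounded, up to the residual and step-size terms, by the decrease of one quadratic potential. Specifically, this paper: \emph{(i)} proves the corrected theorem for all $\alpha\ge0$ without conjugates, proxy functions or auxiliary regrets; \emph{(ii)} removes the $\log T$ term when the initialization domain contains the fairest models; \emph{(iii)} shows by summation by parts that the residual vanishes under the assumption adopted in \cite{rai}; and \emph{(iv)} shows that the statement fails if any one correction is left out.

\section{System Model and Problem Statement}

\textbf{Model}. There are $K$ users and $T$ rounds of $m$ slots. Round $t$ starts from an initialization $x_t\in\X$. In slot $(t,i)$ the learner selects a model $\theta_{ti}\in\Theta$ and then observes the utility function $u_{ti}=(u_{tik})_{k\le K}$. The sets $\X,\Theta\subset\mathbb R^d$ are compact and convex, and $\Theta$ has diameter $D_\Theta$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the Euclidean projection.

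\textbf{Problem Statement}. For $\alpha\ge0$ let $F_\alpha(u)=\sum_k f(u_k)$, where $f(u)=(u^{1-\alpha}-1)/(1-\alpha)$, or $f(u)=\log u$ if $\alpha=1$. The fairest model $\theta_t^\star$ of round $t$ maximizes $F_\alpha(\frac1m\sum_i u_{ti}(\theta))$ over $\Theta$. The round-average fairness regret is $\Reg=\frac1T\sum_t r_t$, where
\[
r_t\doteq F_\alpha\Big(\frac1m\sum_{i=1}^m u_{ti}(\theta_t^\star)\Big)
-F_\alpha\Big(\frac1m\sum_{i=1}^m u_{ti}(\theta_{ti})\Big).
\]
The perturbation in slot $(t,i)$ is
\[
\delta_{ti}\doteq\frac1m\sum_{j=1}^m u_{tj}(\theta_t^\star)-u_{ti}(\theta_t^\star).
\]
The following are the assumptions used in \cite{rai}.

\emph{(A1)} Each $u_{tik}$ is concave, has supergradients $\nabla u_{tik}$ on $\Theta$, and takes values in $[u_{\min},u_{\max}]$ with $u_{\min}>0$. The weighted gradients $g_{ti}$ in Alg.~\ref{alg} satisfy $\|g_{ti}\|\le G_\Theta$. The fairest models lie in a set $\Theta^\star\subseteq\Theta$ of diameter $\Ds>0$.

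\emph{(A2)} We have $\|x_t-\theta_t^\star\|\le D_\Theta$ for all $t$, and some $x^\star\in\X$ satisfies $\sum_t\|x^\star-\theta_t^\star\|^2\le T(\Ds)^2$.

\emph{(A3)} There is a sequence $\epsilon_m\to0$ such that every round satisfies $\min\{V_t,W_t\}\le\epsilon_m m$. Here $V_t\doteq\sum_i\|\delta_{ti}\|_1$ and
\[
W_t\doteq\min_{\mathcal I}\sum_{I\in\mathcal I}
\Big(\Big\|\sum_{i\in I}\delta_{ti}\Big\|_1+\frac{|I|^2}{\min I}\Big),
\]
where $\mathcal I$ ranges over the partitions of $\{1,\dots,m\}$ into intervals.

Assumption (A2) is automatic when $\X=\Theta$. In \cite{rai}, its first part is the bound on the outer gradient, and its second part is used tacitly in the last line of the proof. Assumption (A3) is the restriction \cite[(A5)]{sin}, which \cite{rai} invokes inside the proof. We need it only to make the residual vanish.

\section{The Learning Mechanism and Its Regret}

\textbf{Problem Transformation}. We work with positive priorities $p=-w$, where $w$ is the dual variable of \cite{rai}. They range over $\Pri\doteq[u_{\max}^{-\alpha},u_{\min}^{-\alpha}]^K$. Since $f'(u)=u^{-\alpha}$, for $\alpha>0$ every $p\in\Pri$ equals $\nabla F_\alpha(z)$ at the point $z=(p_k^{-1/\alpha})_k$ of $\mathcal U\doteq[u_{\min},u_{\max}]^K$. No other transformation is needed.

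\textbf{Primal-Dual Algorithm}. Alg.~\ref{alg} is OWO-FMTL in this notation, with dual step $c/i$. A user's priority rises when its utility falls short of the corresponding coordinate of $z$. For $\alpha=0$ the set $\Pri$ is a single point, and the two lines involving $z_{ti}$ are skipped.

\begin{algorithm}[t]
\caption{OWO-FMTL \cite{rai}, with dual step $c/i$}\label{alg}
\begin{algorithmic}[1]
\Require $x_1\in\X$, $\eta=\Ds/(G_\Theta\sqrt m)$, $c$
\For{$t=1$ \textbf{to} $T$}
  \State $\theta_{t1}=\Pi_\Theta(x_t)$; choose any $p_{t1}\in\Pri$
  \For{$i=1$ \textbf{to} $m$}
    \State $g_{ti}=\sum_k p_{tik}\nabla u_{tik}(\theta_{ti})$
    \State $\theta_{t,i+1}=\Pi_\Theta(\theta_{ti}+\eta g_{ti})$
    \State $z_{ti}=(p_{tik}^{-1/\alpha})_k$
    \State $p_{t,i+1}=\Pi_{\Pri}\big(p_{ti}+\frac ci(z_{ti}-u_{ti}(\theta_{ti}))\big)$
  \EndFor
  \State $x_{t+1}=\Pi_{\X}\big(x_t+\frac1t(\theta_t^\star-x_t)\big)$
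\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Performance Analysis}. Define the residual $\rho_t\doteq\frac1m\sum_i p_{ti}^\top\delta_{ti}$ and the quantity
\begin{align*}
B(c)\doteq{}&\Big[G_\Theta\Ds+\frac{G_\Theta D_\Theta^2}{2\Ds}\,
\frac{1+\log T}{T}\Big]\frac1{\sqrt m}\\
&+\frac{c\,\GW^2}{2}\,\frac{1+\log m}{m}.
\end{align*}
The Appendix contains the entire proof of the following result.

\begin{theorem}\label{thm}
Let $\alpha\ge0$, $c\ge\alpha/u_{\min}^{1+\alpha}$ and $\GW\ge\sqrt K(u_{\max}-u_{\min})$. Under (A1) and (A2), Alg.~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Reg\le B(c)+\frac1T\sum_{t=1}^T\rho_t .
\end{equation}
If $\Theta^\star\subseteq\X$, the factor $1+\log T$ can be replaced by $1$. Moreover,
\begin{equation}\label{eq:res}
|\rho_t|\le\frac{c\,\GW}{m}\sum_{j=1}^m\frac1j\Big\|\sum_{i=1}^j\delta_{ti}\Big\|,
\end{equation}
and under (A3) this tends to $0$ as $m\to\infty$, uniformly in $t$.
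\end{theorem}

The claim printed in \cite[Th.~1]{rai} is $\Reg\le B(c_0)$, with dual step $c_0/t$ and with
\begin{equation}\label{eq:printed}
\begin{aligned}
c_0&=\alpha/u_{\min}^{1+1/\alpha},\\
\GW&=\sqrt K\max\big\{u_{\min}^{-1/\alpha}-u_{\min},\
u_{\max}-u_{\max}^{-1/\alpha}\big\}.
\end{aligned}
\end{equation}
Theorem~\ref{thm} departs from it in three places.

\emph{(a) The residual.} With $\bar w_t=\frac1m\sum_i w_{ti}$ we have $\rho_t=\frac1m\sum_i(w_{ti}-\bar w_t)^\top u_{ti}(\theta_t^\star)$. This is exactly the term that the proof in \cite{rai} reaches, declares to be $o_m(1)$, and then omits. It is zero, for example, when the utility function does not change within the round.

\emph{(b) The index.} The dual step decreases with the slot $i$, as it does in \cite{sin}, and not with the round $t$.

\emph{(c) The exponent.} The maximum of $-f''$ on $[u_{\min},u_{\max}]$ is $\alpha/u_{\min}^{1+\alpha}$, which in general differs from $c_0$. For $\alpha>0$, the choice $c=c_0$ is allowed in Theorem~\ref{thm} exactly when $u_{\min}^{-1/\alpha}\ge u_{\min}^{-\alpha}$, that is, when $(\alpha-1)(u_{\min}-1)\ge0$. In this range the printed $\GW$ is allowed too. Indeed, if $u_{\max}\le u_{\min}^{-1/\alpha}$, the first entry of the maximum in \eqref{eq:printed} is at least $u_{\max}-u_{\min}$. Otherwise $u_{\max}>u_{\min}^{-\alpha}$, so $u_{\max}^{-1/\alpha}<u_{\min}$, and the same holds for the second entry. Hence \eqref{eq:main} holds with precisely the constants of \cite{rai} throughout this range, which includes $\alpha=1$ and $u_{\min}=1$.

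\section{Evaluation on Hard Instances}

This section is not used in the proof of Theorem~\ref{thm}. It shows that each correction is needed even after the other two are made. Part (a) adapts the adversary with two possible continuations from \cite{mty,sin}.

\begin{proposition}\label{prop}
With the constants \eqref{eq:printed}, each of the following occurs on instances satisfying (A1)--(A3).

(a) For any given deterministic learner and all large $m$, we have $\Reg\ge m^{-1/4}/12>B(c_0)$.

(b) With dual step $c_0/t$ and $\alpha=1$, all residuals are zero and $\Reg>B(c_0)$.

(c) With dual step $c_0/i$ and $\alpha=2$, all residuals are zero and $\Reg>B(c_0)$.
\end{proposition}

\begin{proof}
Take $K=2$, $\X=\Theta=[-1,1]$ and $[u_{\min},u_{\max}]=[a,3a]$, and let $h(\theta)=a(2+\theta,2-\theta)$. In the last two rounds both users have utility $a(2+\theta)$ and $a(2-\theta)$, respectively, so that $\Ds=D_\Theta=2$. A round with one fixed affine utility has $V_t=\rho_t=0$ and $r_t\ge0$. In all three instances $G_\Theta=2a^{1-\alpha}$ is valid, so the first term of $B(c_0)$ is at most $6a^{1-\alpha}/\sqrt m$.

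(a) Let $\alpha=a=1$, $T=3$, $n=\lceil m^{3/4}\rceil$ and $\lambda=n/m\le1/4$. The first $n$ slots of round $1$ have utility $h$. Let $\bar\theta$ be the learner's mean model over these slots. The remaining slots have the constant utility $(3,1)$ if $\bar\theta\ge0$, and $(1,3)$ otherwise. By symmetry, assume the first case. The learner's average utility is $(3-\xi,1+\xi)$ with $\xi=\lambda(1-\bar\theta)\le\lambda$, while the model $-1$ attains $\xi=2\lambda$. The derivative of $\log(3-\xi)+\log(1+\xi)$ exceeds $1/4$ on $[0,1/2]$. Hence $\theta_1^\star=-1$ and $\Reg\ge\lambda/12$, whereas $B(c_0)=O(m^{-1/2})$. Finally, $V_1=8n(1-\lambda)=o(m)$, so (A3) holds.

(b) Let $\alpha=a=1$, $m=10^6$ and $T=50m$, so that $c_0=1$ and $\eta=10^{-3}$. All rounds but the last two have utility $h$ and start from $p_{t1}=(1,1/3)$. If $24m\le t\le T-2$, each priority moves by at most $2m/t\le1/12$ during the round, so $g_{ti}\ge1/2$. The model therefore reaches $1$ within $4000$ updates and stays there. Its mean $\bar\theta$ is at least $0.99$, and $r_t=\log\frac{4}{4-\bar\theta^2}>1/4$. Thus $\Reg>1/8$, whereas $B(c_0)<0.01$.

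(c) Let $\alpha=2$, $a=1/100$, $m=10^6$ and $T=3$, so that $c_0=2000$ and $\GW^2\le200$. Round $1$ has utility $h$ and starts from $x_1=1$ and $p_{11}=(10^4,10^4/9)$. Each priority moves by at most $2ac_0(1+\log m)<600$ in total. So $g_{1i}>0$ throughout, and the model stays at $1$. Since $\theta_1^\star=0$, we get $r_1=1/(3a)$ and $\Reg\ge100/9$, whereas $B(c_0)\le0.6+3$.
\end{proof}

\section{Conclusions and Future Work}

The corrected guarantee of OWO-FMTL follows from a tangent inequality and the non-expansiveness of projections. Under (A3) the regret vanishes as $m$ grows, but by Proposition~\ref{prop}(a) it need not do so at the rate $1/\sqrt m$. That rate does hold whenever the right-hand side of \eqref{eq:res} is $O(1/\sqrt m)$ on average over the rounds. It would be useful to extend the argument to the approximations of $\theta_t^\star$ used in the experiments of \cite{rai}.

\section{Appendix}

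\textbf{Proof of Th.~\ref{thm}}. Let $C$ be closed and convex, $\zeta\in C$, $\gamma>0$ and $\xi^+=\Pi_C(\xi+\gamma g)$. Expanding the square in $\|\xi^+-\zeta\|^2\le\|\xi+\gamma g-\zeta\|^2$ gives
\begin{equation}\label{eq:proj}
g^\top(\zeta-\xi)\le
\frac{\|\xi-\zeta\|^2-\|\xi^+-\zeta\|^2}{2\gamma}+\frac\gamma2\|g\|^2 .
\end{equation}

\emph{A tangent inequality.} Let $\alpha>0$. For $y,z,s\in\mathcal U$, with $p=\nabla F_\alpha(z)$ and $q=\nabla F_\alpha(s)$, we claim that
\begin{equation}\label{eq:tan}
F_\alpha(y)-F_\alpha(s)\le p^\top(y-z)+q^\top(z-s)-\frac{\|p-q\|^2}{2c}.
\end{equation}
It suffices to treat one coordinate. Concavity gives $f(y)-f(z)\le f'(z)(y-z)$, so we need only that
\[
\varphi(z)\doteq f(z)-f(s)-f'(s)(z-s)+\frac{(f'(z)-f'(s))^2}{2c}
\]
is nonpositive. Now $\varphi'(z)=(f'(z)-f'(s))(1+f''(z)/c)$. The first factor has the sign of $s-z$, and the second is nonnegative by the choice of $c$. Hence $\varphi(z)\le\varphi(s)=0$.

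\emph{One round.} Fix $t$ and drop it from the notation. Let $v_i=u_i(\theta_i)$, $s=\frac1m\sum_i v_i$ and $q=\nabla F_\alpha(s)$, and set
\[
\Phi_i\doteq\frac{\|\theta_i-\theta^\star\|^2}{2\eta}+\frac{(i-1)\|p_i-q\|^2}{2c}.
\]
Apply \eqref{eq:tan} with $z=z_i$ and $y=\frac1m\sum_j u_j(\theta^\star)=u_i(\theta^\star)+\delta_i$. Concavity of the utilities gives $p_i^\top u_i(\theta^\star)\le p_i^\top v_i+g_i^\top(\theta^\star-\theta_i)$. So, for every slot $i$,
\begin{align*}
r\le{}&p_i^\top\delta_i+q^\top(v_i-s)+g_i^\top(\theta^\star-\theta_i)\\
&+(z_i-v_i)^\top(q-p_i)-\frac{\|p_i-q\|^2}{2c}\\
\le{}&p_i^\top\delta_i+q^\top(v_i-s)+\Phi_i-\Phi_{i+1}
+\frac{\eta G_\Theta^2}{2}+\frac{c\,\GW^2}{2i}.
\end{align*}
The second step is \eqref{eq:proj} for the two updates, with $\zeta=\theta^\star$ and $\zeta=q\in\Pri$, and with $\|z_i-v_i\|\le\GW$ because $z_i,v_i\in\mathcal U$. Now average over $i$. The terms $q^\top(v_i-s)$ sum to zero, $\Phi_{m+1}\ge0$, and $\Phi_1\le\|x_t-\theta_t^\star\|^2/(2\eta)$. Therefore
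\begin{equation}\label{eq:round}
r_t\le\rho_t+\frac{\|x_t-\theta_t^\star\|^2}{2\eta m}+\frac{\eta G_\Theta^2}{2}
+\frac{c\,\GW^2}{2}\frac{1+\log m}{m}.
\end{equation}
For $\alpha=0$ we have $\rho_t=0$ and $r\le\frac1m\sum_i g_i^\top(\theta^\star-\theta_i)$, so \eqref{eq:round} follows from \eqref{eq:proj} alone.

\emph{All rounds.} Write $e_t=\theta_t^\star-x_t$. If $\Theta^\star\subseteq\X$, then for $t\ge2$ the point $x_t$ is the mean of $\theta_1^\star,\dots,\theta_{t-1}^\star$. Hence $\|e_t\|\le\Ds$ for $t\ge2$, and $\sum_t\|e_t\|^2\le T(\Ds)^2+D_\Theta^2$. For general $\X$, \eqref{eq:proj} with $\gamma=1/t$ gives
\begin{align*}
\|e_t\|^2&-\|\theta_t^\star-x^\star\|^2
=2e_t^\top(x^\star-x_t)-\|x_t-x^\star\|^2\\
&\le(t-1)\|x_t-x^\star\|^2-t\|x_{t+1}-x^\star\|^2+D_\Theta^2/t,
\end{align*}
so $\sum_t\|e_t\|^2\le T(\Ds)^2+D_\Theta^2(1+\log T)$ by (A2). Averaging \eqref{eq:round} over $t$ and substituting $\eta$ proves both forms of \eqref{eq:main}.

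\emph{The residual.} Fix $t$ again and let $S_j=\sum_{i\le j}\delta_i$. Since $S_m=0$, summation by parts gives
\[
m\rho=\sum_{j<m}(p_j-p_{j+1})^\top S_j .
\]
As $\|p_j-p_{j+1}\|\le c\,\GW/j$, this proves \eqref{eq:res}.

Clearly $\|S_j\|\le V$. Every interval of the partition attaining $W$ has length at most $\sqrt{mW}$, and $\|\delta_i\|\le\GW$, so also $\|S_j\|\le W+\GW\sqrt{mW}$. Under (A3), with $\sigma=\epsilon_m+\GW\sqrt{\epsilon_m}$, it follows that
\[
\|S_j\|\le\min\{\sigma m,\ \GW j\}\le\sqrt{\sigma\GW\,mj}.
\]
Since $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, the right-hand side of \eqref{eq:res} is at most $2c\,\GW\sqrt{\sigma\GW}$, which tends to $0$. \hfill$\square$

\end{document}
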